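# Gradient descent on a plateau: spin-glass dynamics and the range of universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the aspect ratio $\phi=m/n$ is large, gradient descent in a single-index model is known to follow the Gaussian population dynamics for general designs. We determine what happens when that dynamics stalls on a plateau. Over order $\sqrt\phi$ iterations, which may be a power of the dimension, the trajectory converges to the solution of the Cugliandolo–Kurchan equations of a spiked mixed spherical spin glass. No convexity, contraction or convergence is assumed.

If the first non-Gaussian cumulant of the design has order $r$, the limit is universal up to $\phi=n^{r-2}$ at low signal-to-noise ratio, and in general this exponent is sharp. Thus universality is lost with too many samples rather than too few.

For even models with information exponent $k\ge4$, we show that $k$ matching moments give the Gaussian escape time whenever $m\gg n^{k-1}$. In contrast, for every symmetric non-Gaussian design there is a link function for which gradient descent never learns, at any sample size $m\ge n^{r+1}$.

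## 1. Introduction

### 1.1. Overview

Consider $m$ independent samples from the generalized single-index model
$$Y_i=\mathcal F(\langle X_i,\mu_*\rangle,\xi_i),\qquad X_i,\mu_*\in\mathbb R^n,\quad\|\mu_*\|=1 .$$
Throughout, $n\to\infty$, $\phi=m/n\to\infty$ and $\delta=\phi^{-1/2}$. For a loss $\mathsf L$, the training and test losses are
$$\mathcal L(u)=\frac1m\sum_{i}\mathsf L(\langle X_i,u\rangle,Y_i),\qquad\bar{\mathcal L}(u)=\mathbb E\,\mathcal L(u).$$
We study gradient descent on the unit sphere, with a fixed step size $\eta>0$:
$$\mu^{(t+1)}=\frac{\mu^{(t)}+\eta g(\mu^{(t)})}{\|\mu^{(t)}+\eta g(\mu^{(t)})\|},\qquad g(u)=-P_u\nabla\mathcal L(u),\quad P_u=I-uu^\top. \tag{1.1}$$

Han [Han25a] proved that the unconstrained iteration follows gradient descent on the Gaussian population loss, for general designs with independent entries. His error is $(n\wedge\phi)^{-1/2}$, up to logarithms and an amplification factor. His long-time theorem assumes that the population iterate starts to contract within polylogarithmically many steps, and he singles out the combination of long horizons and universality as a largely open problem.

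This assumption excludes *plateaus*, where the population gradient nearly vanishes on a high-dimensional set. Plateaus occur when the signal is weak, and at a random initialization when the information exponent exceeds two. The two error terms in Han's bound are then the forces that move the iterate.

**Question 1.** *What does gradient descent do on a plateau, and for which sample sizes and designs is its behavior universal?*

### 1.2. Long-time dynamics on a plateau

Let $r\ge3$ be the order of the first nonzero cumulant of the design after the variance, and let $k$ be the information exponent. Three effects compete.

| Effect | Time scale |
|---|---|
| Sampling fluctuations | $\phi^{1/2}$ |
| The $r$-th cumulant | $n^{(r-2)/2}$ |
| The signal, from a random start | $n^{(k-2)/2}$ |

We prove a theorem for each regime.

- When sampling fluctuations act first, gradient descent converges to the zero-temperature dynamics of a spherical spin glass (Theorem 2.3). The mixture of the spin glass is the covariance function of the loss.
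- When the cumulant acts first, this limit fails (Theorem 2.4). The cumulant can trap the iterate forever at a vanishing overlap (Theorem 2.6).
- When the signal acts first, the escape time is the Gaussian one (Theorem 2.5).

The proofs rest on three facts. The centered gradient is $O(\delta)$-Lipschitz with no logarithmic loss, so the dynamics is stable for order $1/\delta$ steps. For even losses the iterate is an odd Lipschitz function of the initialization, which makes it nearly orthogonal to every fixed direction. Finally, a leave-one-out expansion centered at the *true* design law needs only a qualitative central limit theorem, however small $\delta$ is.

### 1.3. Further related literature

**1.3.1. Dynamical mean-field theory.** Rigorous mean-field limits hold for $\phi\asymp1$ over bounded or very slowly growing horizons [CCM21, Han25b, DGPZ26, MW26]. Letting $\phi\to\infty$ at a fixed time returns the population dynamics [Han25a, Section 5]. Longer horizons are available for message passing with Gaussian data [CSX26], for a quadratic Hamiltonian [CGS26], and for phase retrieval and its truncated variants [CCFM19, KJW+26]. Our leave-one-out step is a version of the dynamical cavity method [ABUZ18, DGPZ26], and our leave-one-column-out step follows the approach of [CCFM19].

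**1.3.2. Spin glasses as models of learning.** The limit equations are due to [CHS93, CK93] and were proved for Langevin dynamics of spin glasses in [BDG06]. Their spiked form is used in [SBC+19] as a solvable substitute for empirical risk minimization. Whether such substitutes describe actual losses is asked in [CLB15]. The closest result we know is [MZ26, Section 5]. For the correlation loss, with $\phi\to\infty$ after $n\to\infty$, it relates algorithmically achievable errors to a generalized tensor PCA problem. Theorem 2.3 concerns the trajectory of gradient descent itself, in a joint limit and for non-Gaussian designs.

**1.3.3. Non-Gaussian data.** The information exponent and the scale $n^{k-1}$ come from [BGJ20, BGJ21]. Extensions of the online theory beyond Gaussian inputs include [ZPB23, GJ26]. The cumulant flow in Section 6.3 is the one familiar from independent component analysis [DL95].

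### 1.4. Organization

Section 2 states the results and Section 3 specializes them to least squares. Sections 4–6 contain the proofs. Appendix A states the standard tools, labelled (T1)–(T6).

### 1.5. Notation

Put $\beta_n=\sqrt{(\log n)/n}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices and tensors. The pair $(G,G_q)$ is standard Gaussian with correlation $q$, and $G_*$ is an independent standard Gaussian. We write $u^{\circ p}$ for the entrywise power. A function of $(x,z,\xi)$ is *regular* if it and each of its derivatives in $(x,z)$ are bounded. Constants $C,c>0$ do not depend on $m,n$. "With high probability" (w.h.p.) means with probability tending to one.

## 2. Main results

### 2.1. Assumptions

Let $f(x,z,\xi)=-\partial_1\mathsf L(x,\mathcal F(z,\xi))$. Subtracting a function of the label, we assume $\mathsf L(0,\cdot)=0$.

**Assumption A.** The entries $X_{ij}$ are i.i.d. from a fixed sub-gaussian law with mean zero and variance one. Its first nonzero cumulant of order at least three is $\kappa_r$, with $r=\infty$ for the Gaussian law. The $\xi_i$ are i.i.d. and independent of $X$, and $\|\mu_*\|_\infty=O(\beta_n)$. The unit vector $\mu^{(0)}$ is independent of the data. One of the following holds.

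**(W)** *Weak signal.* We have $f=f_0(x,\xi)+\delta f_1(x,z,\xi)$ for fixed regular $f_0,f_1$. Moreover $\|\mu^{(0)}\|_\infty=O(\beta_n)$ w.h.p., and $\langle\mu^{(0)},\mu_*\rangle\to a_0$ in probability.

**(H)** *Hard even model.* The function $f$ is fixed, regular, odd in $x$ and even in $z$, and $\mu^{(0)}$ is uniform on the sphere. For an even $k\ge4$, the coefficients $c_{i,p}=\mathbb E\,\partial_1^{i-1}\partial_2^pf(G,G_*,\xi)$ vanish when $1\le i\wedge p<k$, and $c_{k,k}>0$.

Evenness is natural in (H): without it, reusing the data can remove the plateau [DTA+24].

Define the *critical order* $\ell$ as follows.

- In (W), $\ell=r$, except that $\ell=\infty$ if $\mathbb Ef_0(\cdot,\xi)\equiv0$.
- In (H), $\ell=k\wedge2\lceil r/2\rceil$.

An infinite $\ell$ is read as an arbitrary fixed integer $\ell\ge3$.

### 2.2. The spin-glass equations

**Definition 2.1.** In (W), put $F(x)=f_0(x,\xi)$ and $\lambda(a)=\mathbb E\,\partial_2f_1(G_a,G,\xi)$. In (H), put $F(x)=f(x,G_*,\xi)$, $\lambda\equiv0$ and $a_0=0$. The *mixture* is
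$$\nu(q)=\sum_{p\ge1}\frac{q^p}{p!}\,\mathbb E\big(\mathbb E_GF^{(p-1)}(G)\big)^2 .$$

Thus $\nu'(q)=\mathbb EF(G)F(G_q)$ and $\nu''(q)=\mathbb EF'(G)F'(G_q)$. The functions $\nu',\nu'',\lambda$ are Lipschitz on $[-1,1]$.

**Definition 2.2.** The *Cugliandolo–Kurchan system* for $(Q,R,a)$ reads, for $0\le s'\le s$,
$$\begin{aligned}
\partial_sR(s,s')&=-\zeta(s)R(s,s')+\int_{s'}^sR(s,\tau)\nu''(Q(s,\tau))R(\tau,s')\,d\tau,\\
\partial_sQ(s,s')&=-\zeta(s)Q(s,s')+A(s,s'),\\
\dot a(s)&=-\zeta(s)a(s)+\lambda(a(s))+\int_0^sR(s,\tau)\nu''(Q(s,\tau))a(\tau)\,d\tau .
\end{aligned}\tag{2.1}$$
Here $Q$ is symmetric, $Q(s,s)=R(s,s)=1$, $a(0)=a_0$, $\zeta(s)=A(s,s)$, and
$$A(s,s')=\lambda(a(s))a(s')+\int_0^sR(s,\tau)\nu''(Q(s,\tau))Q(\tau,s')\,d\tau+\int_0^{s'}R(s',\tau)\nu'(Q(s,\tau))\,d\tau .$$
We also set $H(s)=\int_0^sR(s,\tau)\nu'(Q(s,\tau))\,d\tau$.

### 2.3. Universality and its range

**Theorem 2.3.** *Suppose Assumption A holds and $1\ll\phi\ll(n/\log n)^{\ell-2}$. The system (2.1) has a unique continuous solution with $|Q|,|a|\le1$. Let $\mu_s=\mu^{(\lfloor s\sqrt\phi/\eta\rfloor)}$. For every fixed $S$, in probability and uniformly in $s,s'\in[0,S]$,*
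$$\langle\mu_s,\mu_{s'}\rangle\to Q(s,s'),\qquad\langle\mu_s,\mu_*\rangle\to a(s),$$
$$\sqrt\phi\,\big(\bar{\mathcal L}(\mu_0)-\bar{\mathcal L}(\mu_s)\big)\to\int_{a_0}^{a(s)}\!\lambda,\qquad\sqrt\phi\,\big(\mathcal L(\mu_0)-\mathcal L(\mu_s)\big)\to\int_{a_0}^{a(s)}\!\lambda+H(s).\tag{2.2}$$

**Remark 1.**

1. In (H), the Gaussian population iterate moves by $o(1)$ over this horizon, whereas $Q(s,0)=1-\nu'(1)s^2/2+O(s^3)$. So the population approximation breaks down exactly at time $\sqrt\phi$.
2. Two matching moments suffice for $\phi\ll n/\log n$ in (W), and for $\phi\ll(n/\log n)^2$ in (H), even if the design is skewed.

For finite $r$, define
$$b=\frac{\kappa_r}{(r-1)!}\,\mathbb EF^{(r-1)}(G).$$

**Theorem 2.4.** *Suppose Assumption A holds, $\mu^{(0)}$ is uniform, $r<\infty$ and $b\ne0$. In (H), suppose also that $r$ is even and $r\le k$. If $\phi\gg(n\log n)^{r-2}$, there is $T=o(\sqrt\phi)$ such that*
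$$\sqrt\phi\,\big(\bar{\mathcal L}(\mu^{(0)})-\bar{\mathcal L}(\mu^{(T)})\big)\to\infty\quad\text{in probability.}$$

In these cases $\ell=r$, so the range in Theorem 2.3 is optimal up to logarithms.

### 2.4. Universality of learning

Let $T_\alpha=\min\{t:|\langle\mu^{(t)},\mu_*\rangle|\ge\alpha\}$ and $c_*=c_{k,k}/(k-1)!$.

**Theorem 2.5.** *Suppose Assumption A holds with (H), $r>k$ and $m\gg n^{k-1}$. For every sufficiently small fixed $\alpha>0$,*
$$(k-2)\,c_*\eta\,|\langle\mu^{(0)},\mu_*\rangle|^{k-2}\,T_\alpha\to1\quad\text{in probability.}$$

**Theorem 2.6.** *Suppose Assumption A holds with (H), $r$ is even, $r<k$ and $b<0$. If $m\ge n^{r+1}$, then w.h.p.*
$$\sup_{t\ge0}|\langle\mu^{(t)},\mu_*\rangle|\le n^{-1/2}(\log n)^{r+4}.$$

**Remark 2.** Neither theorem has an upper bound on $m$. Since $r+1\le k-1$, Theorem 2.6 covers every sample size in Theorem 2.5. We do not decide whether learning occurs when $r=k$, or when $r<k$ and either $b\ge0$ or $r$ is odd. The conjectures in [Han25a] on phase retrieval concern $k=2$ and are not addressed here.

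## 3. Applications to regression

Let $\varphi$ be smooth and bounded with bounded derivatives, and let $\xi$ be bounded and centered. Write $\hat\varphi_p=\mathbb E\varphi^{(p)}(G)=\mathbb E\varphi(G)\mathrm{He}_p(G)$, where $\mathrm{He}_p$ is the Hermite polynomial.

### 3.1. Least squares at high noise

Take $Y=\varphi(\langle X,\mu_*\rangle)+\sqrt\phi\,\xi$ with $\mathbb E\xi^2=1$, and use the loss $\delta(\varphi(x)-y)^2/2$. Then (W) holds with
$$f_0=\xi\varphi'(x),\qquad f_1=(\varphi(z)-\varphi(x))\varphi'(x).$$
Hence $\ell=\infty$, $\nu(q)=\sum_{p\ge1}\hat\varphi_p^2q^p/p!$ and $\lambda=\nu'$. With $\lambda=\nu'$, (2.1) is the system used in [SBC+19] for maximum likelihood in the spiked matrix-tensor model, here with mixture $\nu$. Theorem 2.3 shows that it describes least squares for every design in Assumption A and every polynomial sample size $m\gg n$.

### 3.2. Least squares with a hard link

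Take $Y=\varphi(\langle X,\mu_*\rangle)+\xi$ and the loss $(\varphi(x)-y)^2/2$. Then $c_{i,p}=\hat\varphi_i\hat\varphi_p$ for $i,p\ge1$. So, from a uniform start, (H) holds if $\varphi$ is even and has information exponent $k\ge4$.

**Corollary 3.1.** *Fix a symmetric, non-Gaussian design law as in Assumption A and an even $k>r$. There is an even $\varphi\in C_c^\infty(\mathbb R)$ with information exponent $k$ such that, whenever $m\gg n^{k-1}$, the following hold for uniformly initialized least-squares gradient descent.*

1. *Under the Gaussian design it reaches a constant overlap in $O_{\mathbb P}(n^{(k-2)/2})$ steps.*
2. *Under the given design, w.h.p. its overlap is at most $n^{-1/2+o(1)}$ at all times.*

*Proof.* A sub-gaussian law is determined by its moments, so $r$ is finite, and it is even by symmetry. The symmetric open set $\{\kappa_r\mathrm{He}_r>0\}$ is nonempty, and Hermite polynomials are linearly independent on every interval. We can therefore choose an even $\varphi\in C_c^\infty$ supported in this set, with $\hat\varphi_0=\dots=\hat\varphi_{k-1}=0$ and $\hat\varphi_k=1$. Then $\mathbb EF(x)=-\varphi(x)\varphi'(x)$, so
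$$b=-\frac{\kappa_r\,\mathbb E[\varphi(G)^2\mathrm{He}_r(G)]}{2(r-1)!}<0 .$$
Apply Theorems 2.5 and 2.6. ∎

In particular, no finite number of matching moments makes learning by gradient descent universal over all links. For Rademacher data the failure occurs with $k=6$.

## 4. Preliminary estimates

Write $f_i(x)=f(x,\langle X_i,\mu_*\rangle,\xi_i)$. With expectations taken at fixed $u$, define
$$V_i(u)=\frac{(\mathrm{id}-\mathbb E)\,X_if_i(\langle X_i,u\rangle)}{\sqrt{mn}},\qquad V=\sum_iV_i=\nabla U,\qquad U=\frac{\bar{\mathcal L}-\mathcal L}{\delta}.$$
Let $D(u)$ be $\mathbb EX_1f_1(\langle X_1,u\rangle)$, with $f_1$ here the function of the first sample, minus the same expectation under the Gaussian design. Put
$$\Xi_{i,p}(a)=\mathbb E\,\partial_1^{i-1}\partial_2^pf(G_a,G,\xi).$$
Gaussian integration by parts gives $\Xi_{i,p}'=\Xi_{i+1,p+1}$. For unit $u$ with $a=\langle u,\mu_*\rangle$, it also gives
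$$g(u)=P_u\big\{\delta V(u)+D(u)+\Xi_{1,1}(a)\mu_*\big\}.\tag{4.1}$$
In (W), $\Xi_{1,1}=\delta\lambda$. In (H), Taylor's formula gives
$$\Xi_{1,1}(a)=c_*a^{k-1}+O(|a|^k),\qquad\Xi_{i,p}(a)=O(|a|^{k-i\wedge p})\quad(1\le i\wedge p\le k).\tag{4.2}$$

### 4.1. The sampling term

**Lemma 4.1.** *Let $\Lambda_j=\sup_{\|u\|\le1}\|\nabla^jV(u)\|$. Then*
$$\mathbb P(\Lambda_0+\Lambda_1>Cx)\le e^{-nx}\quad(x\ge1),\qquad\|\Lambda_2\|_{L^n}\le C(1+\delta\sqrt n).$$
*The same bounds hold when $V$ is summed over any fixed subset of the samples.*

*Proof.* Let $j\in\{1,2,3\}$. The $j$-tensor $\nabla^{j-1}V$ is symmetric. Polarization and a net of $e^{Cn}$ unit vectors $v$ give $\sqrt{mn}\,\Lambda_{j-1}\le C\max_vS_v$, where
$$S_v=\sup_{\|u\|\le1}\Big|\sum_i(\mathrm{id}-\mathbb E)\langle X_i,v\rangle^jf_i^{(j-1)}(\langle X_i,u\rangle)\Big|.$$
By symmetrization with random signs $\epsilon_i$ and contraction (T1),
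$$\mathbb ES_v\le C\,\mathbb E\Big\|\sum_i\epsilon_i\langle X_i,v\rangle^jX_i\Big\|+C\sqrt m\le C\sqrt{mn}.$$

Replacing sample $i$ by an independent copy changes $S_v$ by at most $B_i+B_i'$. Here $B_i=C|\langle X_i,v\rangle|^j$, and $B_i'$ is the same quantity for the copy. Let $\mathsf d_i$ be the Doob martingale differences of $S_v$. For convex $\Psi$, Jensen's inequality and symmetrization give
$$\mathbb E[\Psi(x+\mathsf d_i)\mid\text{samples before }i]\le\mathbb E\,\Psi\big(x+\epsilon_i(B_i+B_i')\big).$$
Apply this successively for $i=m,\dots,1$, and then use (T2):
$$\|S_v-\mathbb ES_v\|_{L^p}\le2\Big\|\sum_i\epsilon_iB_i\Big\|_{L^p}\le C\big(\sqrt{pm}+p^{1\vee(j/2)}\big).$$
For $p\ge n$, the maximum over the net costs a constant factor. For $j\le2$, take $p=nx$ and use Markov's inequality. For $j=3$, take $p=n$. ∎

Let $\Omega$ be the high-probability event that $\Lambda_0+\Lambda_1\le C$ and $\|X\|\le C\sqrt m$.

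### 4.2. The design term

For $\|\mu_*\|_\infty\le\beta\le1$, let $\mathcal K_\beta=\{u:\|u\|\le1,\ \|u\|_\infty\le\beta\}$. This set is convex.

**Lemma 4.2.** *On $\mathcal K_\beta$ we have $\|D\|+\|\nabla D\|\le C\beta^{r-2}$. The bound improves to $C\beta^{r-1}$ in (H) if $r$ is odd, and to $C\delta\beta$ in (W) if $\mathbb Ef_0(\cdot,\xi)\equiv0$.*

*Proof.* For $r=\infty$ we have $D=0$. Otherwise, fix a unit vector $v$, and call
$$\Gamma(x)=\langle x,v\rangle^ph(\langle x,u\rangle,\langle x,\mu_*\rangle)$$
a *test function* if $p\le2$ and $h$ is regular. Both $\langle D,v\rangle$ and $v^\top\nabla D\,v$ have the form $\mathbb E\Gamma(X_1)-\mathbb E\Gamma(Z)$, with $Z\sim N(0,I_n)$.

Put $\omega_j=|u_j|+|\mu_{*j}|$. For $q\ge2$, the derivative $\partial_j^q\Gamma$ is a combination of test functions with coefficients $O(\omega_j^{q-2}(\omega_j+|v_j|)^2)$. These coefficients sum over $j$ to $O(\beta^{q-2})$. Lindeberg's replacement therefore gives
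$$\mathbb E\Gamma(X_1)-\mathbb E\Gamma(Z)=\frac{\kappa_r}{r!}\sum_j\mathbb E\,\partial_j^r\Gamma(X^{[j]})+O(\beta^{r-1}),\tag{4.3}$$
where $X^{[j]}=(X_{11},\dots,X_{1,j-1},0,Z_{j+1},\dots,Z_n)$. This proves the first bound.

The same argument with $q=3$ shows that replacing the nonzero entries of $X^{[j]}$ by Gaussians changes the mean of a test function by $O(\beta)$. In (H), the two functions $\Gamma$ that we need are even. If $r$ is odd, then $\partial_j^r\Gamma$ is odd and its Gaussian mean vanishes, which gains a factor $\beta$. In the last case, $\mathbb E_\xi f$ is $\delta$ times a regular function. ∎

**Lemma 4.3.** *Let $r<\infty$, let $u\in\mathcal K_\beta$ be a unit vector, and put $a=\langle u,\mu_*\rangle$. Write*
$$-\nabla\bar{\mathcal L}(u)=\gamma u+b\,u^{\circ(r-1)}+\mathsf e,\qquad\gamma=\mathbb Ef_i'(\langle X_i,u\rangle).$$

1. *In (W), $\|\mathsf e\|_\infty\le C(\beta^r+\delta\beta)$.*
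2. *In (H) with $r$ even, $\|\mathsf e\|_\infty\le C\beta^r$ if either $r\le k$ and $|a|\le\beta$, or $r<k$ and $|a|\le\beta^{(r-1)/(r+1)}$.*

*Proof.* Evaluate $f$ and its derivatives at $(\langle X_1,u\rangle,\langle X_1,\mu_*\rangle,\xi_1)$. By (T6),
$$\mathbb EX_{1j}f=\gamma u_j+\mu_{*j}\mathbb E\partial_2f+\frac{\kappa_r}{(r-1)!}\,\mathbb E(u_j\partial_1+\mu_{*j}\partial_2)^{r-1}f+O(\beta^r).$$
By Lindeberg's replacement, the mean of $\partial_1^{i-1}\partial_2^pf$ is $\Xi_{i,p}(a)+O(\beta)$. The same holds with $X_1$ replaced by $X^{[j]}$. In (W), every derivative involving $\partial_2$ is $O(\delta)$, and claim 1 follows.

In (H), both hypotheses imply $a^2\le\beta$ and $|a|^{k-1}\le\beta^{r-1}$. By (4.2), we have $\Xi_{r,0}(a)=c_{r,0}+O(a^2)$ and $\Xi_{r-p,p}(a)=O(a^2)$ for $1\le p<r$. So the third term equals $bu_j^{r-1}+O(\beta^r)$.

It remains to show $\mathbb E\partial_2f=O(\beta^{r-1})$. Apply (4.3) to $\partial_2f$. Its Gaussian mean is $\Xi_{1,1}(a)=O(\beta^{r-1})$. The sum in (4.3) involves $\Xi_{r-p+1,p+1}(a)$ for $0\le p\le r$, with coefficients of total size $O(\beta^{r-2})$. Each of these functions is $O(|a|^{k-r/2-1})$, which is $O(\beta)$ under either hypothesis. ∎

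### 4.3. Delocalization

Let $\mathcal S_\beta$ be the set of unit vectors in $\mathcal K_\beta$. In (H), require also $|\langle u,\mu_*\rangle|\le\beta$. By (4.1), (4.2) and Lemma 4.2, on $\Omega$,
$$g|_{\mathcal S_\beta}\text{ has supremum norm and Lipschitz constant at most }C(\delta+\beta^{\ell-2}).\tag{4.4}$$
We repeatedly use that $v\mapsto v/\|v\|$ is $1$-Lipschitz on $\{\|v\|\ge1\}$.

**Lemma 4.4.** *Condition on the data, and let $\mu^{(0)}$ be uniform. Let $\mathcal G$ be an odd tangent field on a symmetric subset of the sphere, with supremum norm and Lipschitz constant at most $L$. It has an odd, tangent, $3L$-Lipschitz extension to the sphere. Let $\bar\mu^{(t)}$ solve (1.1) with this extension in place of $g$. For $T$ bounded by a fixed power of $n$, w.h.p.*
$$\max_{t\le T}\ \|\bar\mu^{(t)}\|_\infty\vee|\langle\bar\mu^{(t)},\mu_*\rangle|\le Ce^{3\eta TL}\beta_n .$$
*Moreover, $\mathbb E|\langle\mathcal G(\bar\mu^{(t)}),\mu_*\rangle|\le CLe^{3\eta TL}n^{-1/2}$ for $t\le T$.*

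*Proof.* Extend $\mathcal G$ by (T5), project its values onto the ball of radius $L$, take the odd part, and apply $P_u$. The map $\mu^{(0)}\mapsto\bar\mu^{(t)}$ is then odd and $e^{3\eta tL}$-Lipschitz. Odd functions have mean zero, so both bounds follow from (T4), the first with a union bound. ∎

**Proposition 4.5.** *For every $S$ there are $M,c>0$ with the following property. If $\eta T\delta\le S$ and $T\beta_n^{\ell-2}\le c$, then w.h.p. $\mu^{(t)}\in\mathcal S_\beta$ for all $t\le T$, where $\beta=M\beta_n$.*

*Proof.* Work on $\Omega$. In (H), apply Lemma 4.4 to $g|_{\mathcal S_\beta}$. The resulting bound is $C\exp(CS+CM^{\ell-2}c)\beta_n$. It is at most $\beta$ if $M$ is large and then $c$ is small. Thus $\bar\mu^{(t)}$ never leaves $\mathcal S_\beta$, and so equals $\mu^{(t)}$.

In (W), let $f_i^j(x)=f(x,\langle X_i,\mu_*\rangle-X_{ij}\mu_{*j},\xi_i)$. On the unit sphere of $e_j^\perp$, run (1.1) with the field
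$$g^j(u)=P_uP_{e_j}\frac1m\sum_iX_if_i^j(\langle X_i,u\rangle),$$
starting from the normalized projection of $\mu^{(0)}$. These iterates $\mu^{(t),j}$ are independent of column $j$ of $X$. Since $|f_i-f_i^j|\le C\delta|X_{ij}\mu_{*j}|$, at $u=\mu^{(t),j}$ we have
$$\|g(u)-g^j(u)\|\le C\delta|\mu_{*j}|\frac{\|X\|^2}m+\Big|\frac1m\sum_iX_{ij}f_i^j(\langle X_i,u\rangle)\Big|\le C\delta\beta_n .$$
By Hoeffding's inequality, the last bound holds w.h.p. for all $j$ and $t\le T$.

Put $d_t=\max_j\|\mu^{(t)}-\mu^{(t),j}\|$. Then $d_0\le C\beta_n$, $\|\mu^{(t)}\|_\infty\le d_t$ and $\|\mu^{(t),j}\|_\infty\le2d_t$. As long as $d_t\le\beta/2$, (4.4) gives
$$d_{t+1}\le\big(1+C\eta(\delta+\beta^{\ell-2})\big)d_t+C\eta\delta\beta_n .$$
Iterate, and choose $M$ and $c$ as before. ∎

## 5. Proof of Theorem 2.3

Fix $S$. We write $W=O_*(\epsilon)$ if $\|W\|_{L^p}=O(\epsilon)$ for every fixed $p$, uniformly in sample indices and in times in $[0,S]$. We define $o_*(\epsilon)$ in the same way. Lemma 4.1 gives
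$$e^{C(\Lambda_0+\Lambda_1)}=O_*(1),\qquad\Lambda_2=o_*(\sqrt n).\tag{5.1}$$

**(Step 1).** *Reduction to a flow.* Let $u_0=\mu^{(0)}$, $a_s=\langle u_s,\mu_*\rangle$, and
$$\dot u_s=V(u_s)+\lambda(a_s)\mu_*-z_su_s,\qquad z_s=\langle u_s,V(u_s)\rangle+\lambda(a_s)a_s .$$
By Proposition 4.5, w.h.p. the iterates stay in $\mathcal S_{M\beta_n}$ for $\lfloor S/(\eta\delta)\rfloor$ steps. On this set, $D=o(\delta)$ and $\Xi_{1,1}=\delta\lambda+o(\delta)$. By (4.1), iteration (1.1) is thus an Euler scheme for this flow, with step $\eta\delta$ and local error $o(\delta)$. The vector field is $C$-Lipschitz on $\Omega$, so
$$\sup_{s\le S}\|\mu_s-u_s\|\to0\quad\text{in probability.}\tag{5.2}$$
Consequently $\|u_s\|_\infty=o_*(1)$, and $a_s=o_*(1)$ in (H).

Define $\Phi_{s,s'}$ by $\partial_s\Phi_{s,s'}=(\nabla V(u_s)-z_sI)\Phi_{s,s'}$ and $\Phi_{s',s'}=I$. Then $\|\Phi_{s,s'}\|=O_*(1)$. Put
$$Q_n(s,s')=\langle u_s,u_{s'}\rangle,\qquad R_n(s,s')=n^{-1}\operatorname{tr}\Phi_{s,s'} .$$

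**(Step 2).** *Deleting one sample.* A superscript $i$ denotes objects built from $V^i=V-V_i$. They are independent of sample $i$.

We have $\|X_i\|=O_*(\sqrt n)$, hence $\sup_u\|V_i(u)\|=O_*(m^{-1/2})$. The centering terms in $V_i$ and $\nabla V_i$ have norm $O((mn)^{-1/2})$. By Gronwall's inequality,
$$\Delta_s:=u_s-u_s^i=O_*(m^{-1/2}),\qquad z_s-z_s^i=O_*(m^{-1/2}).\tag{5.3}$$
Let $x_s=\langle X_i,u_s^i\rangle=O_*(1)$. Then $\langle X_i,u_s\rangle=x_s+O_*(\delta)$. Taylor's formula, with remainder $\Lambda_2^i\|\Delta_s\|^2=o_*(m^{-1/2})$, gives
$$\dot\Delta_s=(\nabla V^i(u_s^i)-z_s^iI)\Delta_s+\frac{X_if_i(x_s)}{\sqrt{mn}}+\big(\lambda(a_s)-\lambda(a_s^i)\big)\mu_*-(z_s-z_s^i)u_s^i+o_*(m^{-1/2}).$$
Solve this equation using $\Phi^i$, and take the inner product with $X_i$.

The third and fourth terms are $O_*(m^{-1/2})$ multiples of vectors independent of $X_i$. They contribute $O_*(m^{-1/2})=o_*(\delta)$. The last term contributes $o_*(\delta)$. By (T3), $n^{-1}X_i^\top\Phi^i_{s,\tau}X_i=R_n^i(s,\tau)+o_*(1)$. Therefore
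$$\langle X_i,u_s\rangle=x_s+\delta v_s+o_*(\delta),\qquad v_s=\int_0^sR_n^i(s,\tau)f_i(x_\tau)\,d\tau.\tag{5.4}$$

Next, (5.1) and (5.3) give $\|\nabla V^i(u_s)-\nabla V^i(u_s^i)\|=o_*(\delta)$. The generators of $\Phi$ and $\Phi^i$ thus differ by $(mn)^{-1/2}f_i'(x_s)X_iX_i^\top+o_*(\delta)$, a matrix of norm $O_*(\delta)$. Duhamel's formula yields
$$\Phi_{s,s'}=\Phi^i_{s,s'}+\frac1{\sqrt{mn}}\int_{s'}^sf_i'(x_\tau)\,\Phi^i_{s,\tau}X_iX_i^\top\Phi^i_{\tau,s'}\,d\tau+o_*(\delta)\tag{5.5}$$
in operator norm. The integral term has nuclear norm $O_*(\delta)$. In particular, $R_n-R_n^i=o_*(\delta)$.

The estimates of this step also hold when a second sample is deleted.

**(Step 3).** *Expanding the observables.* Write $\mathbf u=(u_\cdot,\Phi_{\cdot,\cdot})$, and consider
$$O_1=\langle u_{s'},V(u_s)\rangle,\quad O_2=\langle\mu_*,V(u_s)\rangle,\quad O_3=n^{-1}\operatorname{tr}\big(\nabla V(u_s)\Phi_{s,s'}\big),\quad O_4=U(u_s).$$
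Each has the form $(m\delta)^{-1}\sum_i\{\Theta_i(\mathbf u)-\bar\Theta(\mathbf u)\}$, where $\bar\Theta$ averages over sample $i$ with $\mathbf u$ frozen. With $h_s=\langle X_i,u_s\rangle$, the four functions $\Theta_i$ are
$$h_{s'}f_i(h_s),\qquad\langle X_i,\mu_*\rangle f_i(h_s),\qquad f_i'(h_s)\,n^{-1}X_i^\top\Phi_{s,s'}X_i,\qquad\int_0^{h_s}f_i .$$
By (5.4), (5.5) and (T3),
$$\Theta_i(\mathbf u)=\Theta_i(\mathbf u^i)+\delta\rho_i+o_*(\delta),$$
where $\rho_i$ is, respectively,
$$\begin{gathered}
v_{s'}f_i(x_s)+x_{s'}f_i'(x_s)v_s,\qquad\langle X_i,\mu_*\rangle f_i'(x_s)v_s,\\
f_i''(x_s)v_sR_n^i(s,s')+f_i'(x_s)\int_{s'}^sR_n^i(s,\tau)f_i'(x_\tau)R_n^i(\tau,s')\,d\tau,\qquad f_i(x_s)v_s .
\end{gathered}$$

Suppose now that two systems differ by the deletion of one sample, and that $\Theta$ is evaluated at a sample independent of both. Then
$$\text{the two values of }\Theta\text{ differ by }o_*(\delta).\tag{5.6}$$
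Indeed, by (5.3) and independence, the projections of that sample change by $O_*(m^{-1/2})$. By (5.5) and (T3), its normalized quadratic form changes by $O_*(\delta/n)+o_*(\delta)$.

Applying (5.6) to a fresh sample gives $\bar\Theta(\mathbf u)=\bar\Theta(\mathbf u^i)+o_*(\delta)$. Let $\mathbb E_i$ integrate over sample $i$, and put $\chi_i=(\mathrm{id}-\mathbb E_i)\Theta_i(\mathbf u^i)$. Each observable then equals
$$\frac1{m\delta}\sum_i\chi_i+\frac1m\sum_i\rho_i+o_*(1).$$

Let $\chi_i^j$ be $\chi_i$ with sample $j\ne i$ deleted as well. It does not depend on sample $j$, and $\mathbb E_i\chi_i^j=0$. Hence, by (5.6),
$$\mathbb E\chi_i\chi_j=\mathbb E(\chi_i-\chi_i^j)(\chi_j-\chi_j^i)=o(\delta^2).$$
The first sum therefore has second moment at most $C/(m\delta^2)+o(1)=o(1)$. The same argument applies to $m^{-1}\sum_i(\mathrm{id}-\mathbb E_i)\rho_i$, because deleting sample $j$ changes $\rho_i$ by $o_*(1)$. We conclude that each observable equals $m^{-1}\sum_i\mathbb E_i\rho_i+o(1)$ in $L^2$, uniformly in $s,s'$.

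**(Step 4).** *Closing the equations.* The vectors $u_s^i$ and $\mu_*$ have $o_*(1)$ entries in supremum norm. By Lindeberg's replacement, as in Lemma 4.2, we may compute $\mathbb E_i\rho_i$ with a Gaussian $X_i$, at a cost $o_*(1)$.

We may then replace $f_i$ by the independent random function $F$. In (W) this costs $O_*(\delta)$. In (H), for $O_1,O_3,O_4$, it costs $o_*(1)$ because $a_s^i=o_*(1)$; the observable $O_2$ is not needed there. Finally, $Q_n^i,R_n^i,a^i$ may be replaced by $Q_n,R_n,a$.

Let $\varpi(q)=\mathbb EF''(G)F(G_q)$. For jointly Gaussian $x,x_s,x_\tau$, where $x_s,x_\tau$ are standard with correlation $q$, integration by parts gives
$$\mathbb E[xF'(x_s)F(x_\tau)]=\operatorname{Cov}(x,x_s)\,\varpi(q)+\operatorname{Cov}(x,x_\tau)\,\nu''(q).$$
Put $\psi(s)=\int_0^sR_n(s,\tau)\varpi(Q_n(s,\tau))\,d\tau$. Define $A_n,H_n$ from $(Q_n,R_n,a_\cdot)$ as in Definition 2.2. Up to $o(1)$ in $L^2$,
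$$\begin{aligned}
O_1+\lambda(a_s)a_{s'}&=\psi(s)Q_n(s,s')+A_n(s,s'),\\
O_2&=\psi(s)a_s+\int_0^sR_n(s,\tau)\nu''(Q_n(s,\tau))a_\tau\,d\tau\qquad\text{in (W)},\\
O_3&=\psi(s)R_n(s,s')+\int_{s'}^sR_n(s,\tau)\nu''(Q_n(s,\tau))R_n(\tau,s')\,d\tau,\\
O_4&=H_n(s).
\end{aligned}$$
Taking $s'=s$ in the first line gives $z_s=\psi(s)+A_n(s,s)+o(1)$. On the other hand,
$$\partial_sQ_n=O_1+\lambda(a_s)a_{s'}-z_sQ_n,\qquad\dot a_s=O_2+\lambda(a_s)-z_sa_s,\qquad\partial_sR_n=O_3-z_sR_n .$$
The terms containing $\psi$ cancel. Thus $(Q_n,R_n,a_\cdot)$ satisfies (2.1) up to $o(1)$ in $L^2$. In (H), the limit $a\equiv0$ satisfies the third equation trivially.

**(Step 5).** *Conclusion.* On $\Omega$, the functions $Q_n,R_n,a_\cdot$ and $U(u_\cdot)$ are uniformly bounded and Lipschitz. They are therefore tight in the uniform topology. Every limit point solves the integrated form of (2.1), with $U(u_\cdot)\to H$.

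For two continuous solutions, let $\mathsf D(s)$ be their uniform distance up to time $s$. Since $\nu',\nu'',\lambda$ are Lipschitz, $\mathsf D(s)\le C\int_0^s\mathsf D(\tau)\,d\tau$, so $\mathsf D=0$. This gives existence, uniqueness and convergence in probability. By (5.2), the convergence transfers to $\mu_s$.

For (2.2), integrate $D$ along the segment from $0$ to $\mu_s$, which lies in $\mathcal K_{M\beta_n}$. This shows that $\bar{\mathcal L}(\mu_s)$ is within $o(\delta)$ of the Gaussian test loss. On the sphere, the latter is a function of the overlap with derivative $-\Xi_{1,1}$. This gives the first limit. The second follows from $\mathcal L=\bar{\mathcal L}-\delta U$. ∎

## 6. Proofs of Theorems 2.4–2.6

We work on $\Omega$ throughout.

### 6.1. Proof of Theorem 2.4

Let $T=\lfloor c\beta_n^{2-r}\rfloor$, so that $T\delta\to0$. For small $c$, Proposition 4.5 keeps the iterates in $\mathcal S_\beta$ up to time $T$, with $\beta=M\beta_n$. By the law of large numbers,
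$$n^{r-2}\big\|P_{\mu^{(0)}}(\mu^{(0)})^{\circ(r-1)}\big\|^2\to\mathbb EG^{2r-2}-(\mathbb EG^r)^2>0 .$$
Lemma 4.3 and the assumption on $\phi$ then give $\|g(\mu^{(0)})\|\ge cn^{-(r-2)/2}$ w.h.p.

By (4.4), we have $\|g(\mu^{(t+1)})\|\ge(1-C\beta^{r-2})\|g(\mu^{(t)})\|$. Hence $\|g(\mu^{(t)})\|\ge cn^{-(r-2)/2}$ for all $t\le T$.

The arc from $\mu^{(t)}$ to $\mu^{(t+1)}$ lies in $\mathcal S_{2\beta}$, and $g$ changes along it by $o(\|g(\mu^{(t)})\|)$. Each step therefore lowers $\mathcal L$ by at least $\eta\|g(\mu^{(t)})\|^2/2$. The total decrease is at least
$$cTn^{2-r}\asymp(n\log n)^{-(r-2)/2}\gg\delta .$$
Increments of $\mathcal L$ and $\bar{\mathcal L}$ differ by at most $2\delta\Lambda_0$, which proves the claim. ∎

### 6.2. Proof of Theorem 2.5

Write $a^{(t)}=\langle\mu^{(t)},\mu_*\rangle$. By symmetry and tightness, it suffices to work on the event $K^{-1}\le\sqrt n\,a^{(0)}\le K$ for a fixed $K$. Let $T=\lceil C_Kn^{(k-2)/2}\rceil$ with $C_K$ large, and let $\beta=M\beta_n$ with $M$ large.

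**(Step 1).** *A trajectory without signal drift.* Apply Lemma 4.4 to $\mathcal G(u)=P_u(\delta V(u)+D(u))$ on the unit vectors of $\mathcal K_\beta$. Since $r>k$, we may take $L=C(\delta+\beta^{k-1})$, and then $TL\to0$. Thus w.h.p. $\bar\mu^{(t)}\in\mathcal K_\beta$ for all $t\le T$. By Markov's inequality,
$$\sum_{t\le T}|\chi_t|=o_{\mathbb P}(n^{-1/2}),\qquad\chi_t=\langle\mathcal G(\bar\mu^{(t)}),\mu_*\rangle .$$

**(Step 2).** *Comparison.* Put $d_t=\|\mu^{(t)}-\bar\mu^{(t)}\|$ and $y_t=a^{(t)}-\eta\sum_{s<t}\chi_s$. We show by induction, for $t\le T\wedge T_\alpha$, that $y_t\ge a^{(0)}$ and $d_t\le2y_t$.

These bounds imply $a^{(t)}=(1+o(1))y_t$ and $\mu^{(t)}\in\mathcal K_{\beta+d_t}$. By Lemma 4.2,
$$\big\|g(\mu^{(t)})-\mathcal G(\bar\mu^{(t)})-\Xi_{1,1}(a^{(t)})P_{\mu^{(t)}}\mu_*\big\|\le C\big(\delta+(\beta+d_t)^{k-1}\big)d_t=y_t^{k-1}\big(o(1)+O(y_t)\big).$$
Also $\|g(\mu^{(t)})\|=O(y_t^{k-2})$, so the normalization in (1.1) changes the overlap by $O(y_t^k)$. Using (4.2),
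$$y_{t+1}-y_t=\eta c_*y_t^{k-1}\big(1+o(1)+O(y_t)\big),\qquad d_{t+1}-d_t\le\eta c_*y_t^{k-1}\big(1+o(1)+O(y_t)\big).$$
For small $\alpha$, this closes the induction.

**(Step 3).** *The escape time.* The recursion gives
$$y_t^{2-k}-y_{t+1}^{2-k}=(k-2)\eta c_*\big(1+o(1)+O(y_t)\big).$$
Hence $T_\alpha<T$ if $C_K$ is large. Moreover,
$$\sum_{t<T_\alpha}y_t\le C\sum_{t<T_\alpha}(y_{t+1}-y_t)y_t^{2-k}\le C(a^{(0)})^{3-k}.$$
Summing the previous identity over $t<T_\alpha$ proves the theorem. ∎

### 6.3. Proof of Theorem 2.6

Let $w^{(t)}=\sqrt n\,\mu^{(t)}$. Put $M=C\sqrt{\log n}$ with $C$ large, and
$$\varepsilon=n^{-1/2}(\log n)^r,\qquad\vartheta=\eta|b|n^{-(r-2)/2}.$$
Order the coordinates so that $|w_j^{(0)}|$ is decreasing. W.h.p. the following hold:

- $\|w^{(0)}\|_\infty\le M$, and at least $0.6n$ coordinates satisfy $|w_j^{(0)}|\ge1/2$;
- $n^{-1}\sum_j\big(1\wedge\varepsilon/|w_j^{(0)}|\big)\le\varepsilon\log^2n$;
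- $\max_l\big|\sum_{j\le l}\mu_{*j}\operatorname{sgn}(w_j^{(0)})\big|\le\log n$.

The second follows from Markov's inequality, since $w_j^{(0)}$ has a bounded density before reordering. The third is Kolmogorov's inequality, since the signs are independent and uniform given the moduli. The rest of the argument is deterministic.

**(Step 1).** *A forced equation.* Suppose inductively that, up to step $t$,
$$\|w\|_\infty\le M,\qquad|\langle\mu,\mu_*\rangle|\le n^{-(r-1)/(2r+2)}.\tag{6.1}$$
Apply Lemma 4.3 with $\beta=M/\sqrt n$, and recall that $\delta\le n^{-r/2}$. At these iterates,
$$\big\|g(u)-b\big(u^{\circ(r-1)}-\|u\|_r^r\,u\big)\big\|_\infty\le C\beta^rM+C\delta=o(\varepsilon n^{-(r-1)/2}).$$
Interpolate $w$ linearly, with time step $\vartheta=O(1/n)$. Normalization and interpolation add errors of at most $\vartheta M^C=o(\varepsilon)$ to its velocity. Since $b<0$, on $[0,(t+1)\vartheta]$ we have
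$$\dot w_j=\varrho(s)w_j-w_j^{r-1}+\varepsilon_j(s),\qquad|\varepsilon_j(s)|\le\varepsilon.\tag{6.2}$$
Here $\varrho(s)$ is $n^{-1}\sum_jw_j^r$ evaluated at the last grid time. By Jensen's inequality, $\varrho\ge1$.

**(Step 2).** *Barriers.* If $4\varepsilon\le|w_j|\le1/2$, then (6.2) gives $\frac{d}{ds}|w_j|\ge|w_j|/2$. Therefore
$$|w_j(s)|\ge\tfrac12\wedge|w_j(0)|e^{s/2}\qquad\text{whenever }|w_j(0)|\ge4\varepsilon,\tag{6.3}$$
and such coordinates keep their signs.

At grid times, at most $4n/M^2$ coordinates exceed $M/2$ in modulus. So at least $n/2$ coordinates have modulus in $[1/2,M/2]$, and they carry at least $1/8$ of $\sum_jw_j^2=n$. It follows that
$$\varrho\le\Big(\frac78+\frac1{32}\Big)M^{r-2}.$$
The velocity in (6.2) thus points inward at $|w_j|=M$. This gives the first bound in (6.1) at step $t+1$.

**(Step 3).** *The overlap.* Let $\Psi_s(x)$ solve $\dot\Psi=\varrho(s)\Psi-\Psi^{r-1}$ with $\Psi_0(x)=x$. The map $\Psi_s$ is odd and increasing. It maps $[-M,M]$ into itself and satisfies (6.3).

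Suppose $x=w_j(0)\ge4\varepsilon$, and put $J=\log(w_j/\Psi_s(x))$. Then
$$\dot J=-\big(w_j^{r-2}-\Psi_s(x)^{r-2}\big)+\varepsilon_j/w_j .$$
The first term has the sign of $-J$. As long as $xe^{s/2}\le1/2$, (6.3) therefore gives $|J|\le2\varepsilon/x$. Afterwards both solutions are at least $1/2$, so $\frac d{ds}|J|\le-c|J|+2\varepsilon$. Hence $|J|\le C\varepsilon(1+1/x)$ at all times.

Negative coordinates are symmetric, and for $|w_j(0)|<4\varepsilon$ we use the trivial bound $2M$. For every $j$, this yields
$$|w_j(s)-\Psi_s(w_j(0))|\le CM\Big(\varepsilon+1\wedge\frac{\varepsilon}{|w_j(0)|}\Big).$$
Since $\Psi_s(|w_j(0)|)$ is decreasing in $j$ and lies in $[0,M]$, summation by parts gives
$$\Big|\sum_j\mu_{*j}\Psi_s(w_j(0))\Big|\le M\log n .$$
Combining the last two bounds,
$$|\langle\mu^{(t+1)},\mu_*\rangle|\le\frac{M\log n}{\sqrt n}+C\sqrt n\,\|\mu_*\|_\infty M\varepsilon\log^2n\le n^{-1/2}(\log n)^{r+4}.$$
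This implies the second bound in (6.1) at step $t+1$. The induction therefore continues for all $t$. ∎

## Appendix A. Technical tools

**(T1)** [LT91, Theorem 4.12] If the functions $h_i$ are $1$-Lipschitz and vanish at zero, then for bounded $\mathcal T\subset\mathbb R^m$,
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_ih_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_it_i\Big| .$$

**(T2)** [KC22, Theorem 3.1] If $W_1,\dots,W_m$ are independent and centered, with $\|W_i\|_{\psi_\alpha}\le K$ for some $\alpha\in(0,1]$, then $\|\sum_iW_i\|_{L^p}\le C_\alpha K(\sqrt{pm}+p^{1/\alpha})$ for $p\ge2$.

**(T3)** [Ver18, Theorem 6.2.1] For a deterministic matrix $B$, we have $\|X_1^\top BX_1-\operatorname{tr}B\|_{L^p}\le C_p\|B\|_F$. In particular, $\|X_1^\top BX_1\|_{L^p}$ is at most $C_p$ times the nuclear norm of $B$.

**(T4)** [Ver18, Theorem 5.1.4] If $h$ is $L$-Lipschitz on the unit sphere and $u$ is uniform, then $\mathbb P(|h(u)-\mathbb Eh(u)|>Lx)\le2e^{-cnx^2}$.

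**(T5)** (Kirszbraun's theorem) A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.

**(T6)** (Cumulant expansion; see [Han25a, Appendix B]) For $h$ with bounded derivatives,
$$\Big|\mathbb EX_{11}h(X_{11})-\mathbb Eh'(X_{11})-\frac{\kappa_r}{(r-1)!}\mathbb Eh^{(r-1)}(X_{11})\Big|\le C\sup|h^{(r)}| .$$
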